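# Bayesian optimisation from ranks alone with optimal guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation (BO) methods based on density ratios, such as BORE and the tree-structured Parzen estimator, replace observed values by quantile labels. They therefore use only the ranking of the observations. In this paper, we show that ranks are nearly as informative as values for minimising a function in a reproducing kernel Hilbert space. Without noise, and for every kernel, a parameter-free rank-based algorithm attains every polynomial rate attainable by deterministic algorithms that see the values. In particular, it attains the minimax simple regret $T^{-\nu/d}$ for all Matérn kernels, with no logarithmic loss. With noise of unknown distribution and no moment assumptions, a batch algorithm built on least-squares classifiers attains the optimal Matérn sample complexity at every noise level, up to logarithms. It also attains the near-minimax cumulative regret $\tilde O(\sqrt{T\xi_T})$ for every Hölder continuous kernel, where $\xi_T$ is the maximum information gain. Ranks do have a cost for noise-free cumulative regret: the optimal rank-based Matérn rate is $\Theta(T^{d/(\nu+d)})$, which is polynomially worse than the rate with values.

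## 1 Introduction

Most of the theory of Bayesian optimisation concerns algorithms that regress on the observed values. For objectives in a reproducing kernel Hilbert space (RKHS), the best possible rates are now largely understood, with and without noise [4, 12, 13, 19]. A widely used family of methods works differently. The tree-structured Parzen estimator (TPE) [2] and BO by density-ratio estimation (BORE) [21] split the observations at an empirical quantile and learn to distinguish the two groups. This makes them insensitive to extreme values and to monotone transformations of the output, but it discards all numerical information.

Oliveira, Tiao and Ramos [16] proved a cumulative regret bound of order $\xi_T\sqrt T$ for an optimistic version of BORE. Their analysis fixes the threshold in advance and places the class probability, instead of the objective, in an RKHS. It does not cover noise-free observations, and the bound is vacuous for Matérn kernels with $\nu\le d/2$. This leaves open the basic question about the approach: *how much is lost by optimising from quantile labels instead of values?*

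In this paper, we answer this question under the standard assumption that the objective has bounded RKHS norm. Our upper bounds hold for general kernels. For a Matérn kernel of smoothness $\nu$ on $[0,1]^d$, the resulting minimax rates are as follows.

| Criterion | With values (known) | With ranks (this paper) |
|---|---|---|
| Simple regret, no noise | $\Theta(T^{-\nu/d})$ | $\Theta(T^{-\nu/d})$ |
| Evaluations to reach accuracy $\varepsilon$, noise level $\sigma\ge0$ | $\tilde\Theta(\varepsilon^{-d/\nu}(1+\sigma^2/\varepsilon^2))$ | $\tilde\Theta(\varepsilon^{-d/\nu}(1+\sigma^2/\varepsilon^2))$ |
| Cumulative regret, fixed $\sigma>0$ | $\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$ | $\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$ |
| Cumulative regret, no noise | $\tilde O(1+T^{1-\nu/d})$ | $\Theta(T^{d/(\nu+d)})$ |

The algorithms achieving these rates are new. They receive the same feedback as BORE, but use the labels at all empirical quantiles.

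## 2 Background

We wish to minimise an unknown $f$ over a compact set $\mathcal X\subset\mathbb R^d$ from observations $y_t=f(x_t)+e_t$, where the $e_t$ are i.i.d. Let $k$ be a non-zero continuous positive-semidefinite kernel with $k(x,x)\le1$, RKHS $\mathcal H$ and feature map $\phi(x):=k(\cdot,x)$. We assume that $f\in\mathcal H$ and $\|f\|\le b$, so that $|f|\le b$.

### 2.1 Bayesian optimisation

Let $\Delta(x):=f(x)-\min_{\mathcal X}f$. The simple regret of a recommended point $\hat x$ is $\Delta(\hat x)$. The cumulative regret is $R_T:=\sum_{t\le T}\Delta(x_t)$. Throughout, $T$ counts individual evaluations. The maximum information gain is
$$\xi_T:=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+[k(x_s,x_t)]_{s,t\le T}\big).$$

"The Matérn case" means $\mathcal X=[0,1]^d$ with a Matérn kernel of any smoothness $\nu>0$. In that case $\xi_T=\Theta(T^{d/(2\nu+d)})$ [9]. Moreover, every noise-free algorithm, even a randomised one, has worst-case expected simple regret $\Omega(T^{-\nu/d})$ [4, Theorem 1].

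### 2.2 Density-ratio estimation and rank feedback

BORE trains a classifier on the labels $z_t^\tau:=\mathbb I[y_t\le\tau]$, where $\tau$ is an empirical quantile of the observations. Knowing these labels at all empirical quantiles is the same as knowing the ranking. We therefore call an algorithm **rank-based** if it accesses the observations only through the signs of $y_s-y_t$. Such an algorithm is unaffected if the observations pass through an unknown strictly increasing function.

Let $Q$ be the quantile function of the noise. We will use one or both of the following conditions, required for $\frac14\le\alpha\le\alpha'\le\frac34$:
$$\text{(N1)}\quad Q(\alpha')-Q(\alpha)\le\sigma(\alpha'-\alpha),\qquad\qquad\text{(N2)}\quad Q(\alpha')-Q(\alpha)\ge\frac\sigma\kappa(\alpha'-\alpha).$$
The constants $\sigma\ge0$ and $\kappa\ge1$ are known, but $Q$ is not. Nothing is assumed about the tails, so Cauchy noise is allowed. Gaussian noise of variance $\sigma_0^2$ satisfies both conditions with $\sigma=4\sigma_0$ and $\kappa=2$. Noise-free observations satisfy both with $\sigma=0$.

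## 3 Analysis of rank feedback

Ranks do not determine $f$, even up to scale, so the usual confidence intervals for $f(x)$ are unavailable. We instead assign to each point an evaluated point of comparable quality.

Let $A\subset\mathcal X$ be a set on which $f$ has a minimiser $x^\circ$, and put $\Delta_A(x):=f(x)-f(x^\circ)$. A map $p:A\to A$ is an **$\varepsilon$-proxy map** if
$$|f(x)-f(p(x))|\le\tfrac12\Delta_A(x)+\varepsilon\qquad\text{for all }x\in A.\tag{1}$$
The error may be large at poor points, and this is what makes (1) attainable from ranks.

**Lemma 1.** *An $\varepsilon$-proxy map satisfies $\Delta_A(p(x^\circ))\le\varepsilon$ and $\Delta_A(x)\le2\Delta_A(p(x))+2\varepsilon$. If $f(p(x'))\le f(p(x))$, then $\Delta_A(x')\le3\Delta_A(x)+4\varepsilon$.*

*Proof.* Condition (1) says that $\frac12\Delta_A(x)-\varepsilon\le\Delta_A(p(x))\le\frac32\Delta_A(x)+\varepsilon$. All three claims follow. ∎

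### 3.1 The complexity of a kernel

For $r>0$, let $D(r)$ be the smallest dimension of a subspace of $\mathcal H$ that lies within distance $r$ of every $\phi(x)$. This is the inverse of the Kolmogorov width of $\phi(\mathcal X)$. For integers $q\ge0$, define
$$\Gamma_q:=1+\sum_{j=1}^qD(2^{-j})\le1+qD(2^{-q}),\qquad\varepsilon_q:=2^{5-q}b,\qquad\lambda_q:=4^{8-q}.$$
Lemma A.1 shows that $D(\sqrt{6\xi_T/T})\le3\xi_T$ for every kernel, and that $D(r)=O(r^{-d/\nu})$ in the Matérn case.

### 3.2 Limits for algorithms that see values

**Theorem 1.** *Consider an algorithm that observes $T$ values and recommends a point $\hat x$.*

*(a) Suppose there is no noise, the algorithm is deterministic, and $\Delta(\hat x)\le rb$ whenever $\|f\|\le b$. Then $T\ge D(r)-1$.*

*(b) Suppose the noise is $\mathcal N(0,\sigma_0^2)$, $D(r)\ge128$, and $\Delta(\hat x)\le rb/6$ with probability at least $3/4$ whenever $\|f\|\le b$. Then $T\ge D(r)\sigma_0^2/(rb)^2$.*

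Part (a) is the classical adversary argument. Part (b) adapts the construction of Ma and Scarlett [13] to simple regret. These bounds are our benchmarks, and the next two sections match them using only ranks. The remaining proofs are in the appendix.

## 4 Rank sweeps: optimal rates without noise

In this section $y_t=f(x_t)$.

### 4.1 Uncertainty from a ranking

Let $S=(u_1,\dots,u_n)$ be a list of evaluated points, sorted from best to worst. Define
$$\mathrm{TV}_S(g):=\sum_{i<n}|g(u_{i+1})-g(u_i)|,$$
$$\rho_{S,q}(x,x'):=\sup\Big\{g(x)-g(x'):\ g\in\mathcal H,\ \mathrm{TV}_S(g)+\sqrt{\lambda_q}\,\|g\|\le1\Big\}.$$

The values of $g$ on $S$ can be written as a constant plus a linear combination of the $n-1$ quantile label vectors, and $\mathrm{TV}_S(g)$ is the $\ell_1$ norm of the coefficients. Thus $\rho_{S,q}$ measures how differently two points can be scored by a kernel classifier that fits a mixture of quantile labels. It depends only on the ranking, and is the value of a finite-dimensional convex programme.

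Since $f$ is monotone along $S$, its total variation equals its range. By homogeneity,
$$|f(x)-f(x')|\le\rho_{S,q}(x,x')\Big(\max_Sf-\min_Sf+\sqrt{\lambda_q}\,\|f\|\Big).\tag{2}$$
Algorithm 1 visits the regions that currently look best first. This keeps the range in (2) small where accuracy matters.

> **Algorithm 1: Rank sweeps**
>
> Evaluate any point $u$. Set $S_0:=(u)$ and $p_0\equiv u$. For $q=1,2,\dots$:
>
> 1. Start with an empty list $S$.
> 2. For each $u\in S_{q-1}$, from best to worst, let $G:=p_{q-1}^{-1}(u)$ and do the following.
>    - While some $x\in G$ has $\rho_{S,q}(x,u')>\frac1{16}$ for all $u'\in S$, evaluate $x$ and insert it into $S$ according to its rank.
>    - For each $x\in G$, let $p_q(x)$ be the first $u'\in S$ with $\rho_{S,q}(x,u')\le\frac1{16}$.
> 3. Set $S_q:=S$.
>
> At any time, recommend the best point evaluated so far.

A new point is placed after any points it ties with. The algorithm needs neither a horizon nor a bound on $\|f\|$.

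### 4.2 Regret analysis for rank sweeps

**Theorem 2.** *For every kernel and every $q\ge1$, sweep $q$ of Algorithm 1 makes at most $1200\,\Gamma_q$ evaluations. After this sweep, the simple regret is at most $2^{5-q}\|f\|$.*

**Corollary 1.** *Consider noise-free optimisation over the ball $\|f\|\le b$ of any kernel.*

*(a) If a deterministic algorithm guarantees simple regret $2^{-q}b$ from $n\ge1$ values, then Algorithm 1 guarantees simple regret $32\cdot2^{-q}b$ after $O(q^2n)$ evaluations. The implied constant is universal.*

*(b) If deterministic algorithms that see values can attain simple regret $O(T^{-\beta})$ for some $\beta>0$, then so does Algorithm 1.*

*(c) In the Matérn case, Algorithm 1 has simple regret $O(\|f\|T^{-\nu/d})$. This is minimax optimal among all algorithms, including randomised ones that see values.*

*Proof.* For (a), Theorem 1(a) gives $D(2^{-q})\le n+1$, so $\sum_{i\le q}\Gamma_i=O(q^2n)$. For (b), it gives $D(r)=O(r^{-1/\beta})$. Both sums are then geometric, and $\sum_{i\le q}\Gamma_i=O(2^{q/\beta})$. Part (c) follows in the same way from Lemma A.1, together with Bull's lower bound. ∎

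Some logarithmic loss in (a) is necessary. For the linear kernel on the unit circle, two values determine $f$. A deterministic rank-based algorithm has at most $(2T)^T$ possible outputs, and each is $\varepsilon$-optimal for an arc of unit-norm objectives of length $O(\sqrt\varepsilon)$. It therefore needs $T=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

For cumulative regret, the loss is polynomial.

**Theorem 3.** *In the noise-free Matérn case, the minimax expected cumulative regret of possibly randomised rank-based algorithms is $\Theta(b\,T^{d/(\nu+d)})$.*

With values, GP-UCB has noise-free regret $\tilde O(1+T^{1-\nu/d})$, and bounded regret if $\nu>d$ [7]. The difference arises because ranks do not reveal whether a region is far worse than the incumbent or only slightly worse. A rank-based algorithm must keep searching it for narrow minima.

## 5 Batch optimisation under unknown noise

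We now allow noise and select points in batches. A **score** of $x$ is the median of $m$ fresh observations at $x$, where $m$ is odd. A score is itself one of the observations, so scores can be compared using ranks.

The difficulty is selection bias. If points are sorted by noisy scores, then any regression weights computed from that order depend on the noise. With $n$ points, bounding this effect in the worst case would require $n$ times more observations per score. We avoid this cost by scoring each point twice and testing whether classifiers trained on the two sets of labels agree.

### 5.1 Least-squares classifiers on differences

Suppose that $x_1,\dots,x_n$ have independent **pilot** scores $y_i'$ and **replicate** scores $y_i$, and are indexed so that $y_1'\le\dots\le y_n'$. Ties are broken uniformly at random. Put
$$v_i:=\phi(x_{i+1})-\phi(x_i),\qquad V_j:=\lambda_qI+\sum_{i<j}v_i\otimes v_i.$$
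For $j\le n$ and a label vector $a$, let $\hat\pi\in\mathcal H$ minimise
$$\sum_{i<j}\big(a_{i+1}-a_i-\pi(x_{i+1})+\pi(x_i)\big)^2+\lambda_q\|\pi\|^2.$$
This is the least-squares classifier used in [16], fitted to consecutive differences among the best $j$ points. Its prediction at $x$ relative to $x_j$ is
$$P_{j,x}(a):=\hat\pi(x)-\hat\pi(x_j)=\sum_{i<j}c_i(a_{i+1}-a_i),\qquad c_i:=\langle\phi(x)-\phi(x_j),V_j^{-1}v_i\rangle.\tag{3}$$
The associated predictive variance is
$$s_j(x):=\big\langle\phi(x)-\phi(x_j),\,V_j^{-1}(\phi(x)-\phi(x_j))\big\rangle.$$

Let $z_i^\tau:=\mathbb I[y_i\le\tau]$ and $z_i'^\tau:=\mathbb I[y_i'\le\tau]$. At threshold $\tau$, the two classifiers disagree by $\chi_{j,x}(\tau):=P_{j,x}(z'^\tau-z^\tau)$. We charge this disagreement to the labels that differ:
$$W_j(x):=\min\Big\{\sum_{i\le j}w_i:\ w\ge0,\ \ \chi_{j,x}(\tau)^2\le\sum_{i\le j}w_i\,\mathbb I[z_i^\tau\ne z_i'^\tau]\ \text{ for all }\tau\Big\}.\tag{4}$$
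This is a feasible linear programme with one constraint per empirical quantile. It depends on the scores only through their ranks.

### 5.2 Batch sampling

Given a finite set $A\subset\mathcal X$, a level $q\ge1$ and $\delta\in(0,1)$, set
$$n:=3000\,\Gamma_q,\qquad B:=\lceil\log_2(2|A|/\delta)\rceil,\qquad L:=1+\lceil\log_2(2n+2)\rceil,$$
$$\ell:=\log\frac{12Bn|A|}{\delta},\qquad\bar W:=300L^2,\qquad\eta:=\frac{\varepsilon_q}{4(1+8\bar W+\sqrt\ell)}.$$
Let $m$ be the smallest odd integer with $m\ge\ell\max\{16,\sigma^2/\eta^2\}$.

> **Algorithm 2: Batch rank sieve** $(A,q,\delta)$
>
> Set $U:=A$. Repeat the following $B$ times, stopping early if $U$ is empty.
>
> 1. Draw $n$ points independently and uniformly from $U$.
> 2. In one batch, obtain a pilot and a replicate score for each point. Sort by pilot score.
> 3. For each $x\in U$, look for an index $j$ with $s_j(x)\le2^{-8}$ and $W_j(x)\le\bar W$. If there is one, set $p(x):=x_j$ and remove $x$ from $U$.
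>
> Return $p$ and the point $\hat x$ with the lowest pilot score over all batches.

### 5.3 Regret bounds for the batch algorithm

Let $\mathcal X_q\subset\mathcal X$ be a smallest $2^{-q}$-net for the distance $\|\phi(x)-\phi(x')\|$. In this section, $\tilde O$ hides factors polynomial in $q$, $\log|\mathcal X_q|$ and $\log(1/\delta)$. If $k$ is Hölder continuous, then $\log|\mathcal X_q|=O(q)$, so these factors are polylogarithmic in the accuracy.

**Theorem 4.** *Assume (N1). With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon_q$-proxy map on $A$ and a point with $\Delta_A(\hat x)\le\frac32\varepsilon_q$. For $A=\mathcal X_q$, it achieves $\Delta(\hat x)\le2\varepsilon_q$ using at most $B$ batches and*
$$2nmB=\tilde O\Big(\big(1+D(2^{-q})\big)\big(1+\sigma^2/\varepsilon_q^2\big)\Big)$$
*evaluations.*

When the noise is at least of the order of the target accuracy, this matches Theorem 1(b) for every Hölder continuous kernel, up to logarithms and a constant factor in the accuracy. In the Matérn case, the bound is $\tilde O((b/\varepsilon)^{d/\nu}(1+\sigma^2/\varepsilon^2))$ at accuracy $\varepsilon$. This matches the lower bounds of [4, 19] for all $\sigma\ge0$.

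To control cumulative regret, we run the algorithm in phases and discard poor points between them.

> **Algorithm 3: Phased rank sieve** $(q,\delta)$
>
> Set $A:=\mathcal X_q$. Let $i_0$ be the first $i\in\{1,\dots,q\}$ with $\varepsilon_i\le\sigma/(6\kappa)$, or $q$ if there is none. For $i=i_0,\dots,q$:
>
> 1. Run Algorithm 2 on $(A,i,\delta/(2q))$ to obtain $p$ and $\hat x$. If $i=q$, evaluate $\hat x$ for the rest of the horizon.
> 2. Otherwise, put $\theta:=\kappa\varepsilon_i/\sigma$. In one batch, evaluate each $u\in p(A)$ a further $\lceil2\theta^{-2}\log(4q|p(A)|/\delta)\rceil$ times. Let $y^\pm(u)$ be the empirical $(\frac12\pm\theta)$-quantiles of these observations.
> 3. Keep in $A$ the points $x$ with $y^-(p(x))\le\min_{u\in p(A)}y^+(u)$.

If a call leaves some points without a proxy, we assign them the proxy $\hat x$.

**Theorem 5.** *Assume (N1) and (N2). With probability at least $1-\delta$, Algorithm 3 satisfies*
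$$R_T\le2\varepsilon_qT+\tilde O\Big(\Gamma_q\big(\kappa^2b+\kappa\sigma^2/\varepsilon_q\big)\Big).$$
*In particular, fix $b$, $\sigma$, $\kappa$ and a Hölder continuous kernel. A suitable choice of $q$ gives $R_T=\tilde O(\sqrt{T\xi_T})$ with $O(\log T\,\log(T/\delta))$ batches.*

For every non-constant continuous kernel and Gaussian noise, algorithms that see values have minimax regret $\Omega(\sqrt{T\xi_T/\log T})$ [13]. Theorem 5 is therefore optimal up to logarithms. Its rate is smaller than that of [16] by a factor $\sqrt{\xi_T}$, up to logarithms, and all its thresholds are empirical quantiles.

If batches must have a fixed size $M$, we can split each batch and pad its last part. The regret becomes $\tilde O(\sqrt{T\xi_T}+M)$.

## 6 Related work

The closest ideas come from learning with comparisons. Kane, Lovett, Moran and Zhang [10] showed that, in a long sorted list of vectors, some consecutive difference is close to a combination of the earlier ones with bounded coefficients. They combined this with random sampling and a symmetry argument to infer a constant fraction of the remaining labels. Cohen-Addad et al. [5] adapted that method to linear optimisation over finite sets. Algorithm 2 follows their pattern of sampling, sorting and inferring. Its new ingredients are the ridge coefficients, which give the right dependence on the kernel, and the test (4), which gives the right dependence on the noise. Algorithm 1 uses a different argument and has no dependence on the cardinality of the domain.

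Malherbe, Contal and Vayatis [14] studied global optimisation from rankings. Hashimoto, Yadlowsky and Duchi [6] analysed repeated classification of sublevel sets. Their guarantees involve the geometry or learnability of the level sets, whereas we assume only an RKHS norm bound. Comparisons are also known to compete with values for classes of convex objectives [8, 17]. For RKHS objectives, Kayal et al. [11] give a $\tilde O(\sqrt{T\xi_T})$ bound under pairwise preferences with a known logistic link. That model covers neither exact comparisons nor an unknown noise distribution.

We also use standard tools. Determinant potentials appear in [1, 20]. Elimination with designs independent of the noise appears in [12, 22], and random designs in [18]. Comparing a greedy method with Kolmogorov widths follows Binev et al. [3]. The dyadic decomposition in Lemma A.4 is that of the Rademacher–Menshov theorem.

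## 7 Conclusion

Over RKHS balls, the feedback used by density-ratio methods supports essentially the same rates as regression, both for locating a minimiser and for cumulative regret under noise. For noise-free cumulative regret it is polynomially weaker, and we determined the exact rate in the Matérn case.

These results concern the number of evaluations. The constants are not optimised, we report no experiments, and the algorithms search over the whole domain or a net of it. We also make no claim about the original greedy rule of BORE. It remains open whether a single quantile per iteration suffices for the optimal rates, and whether the noise distribution can be allowed to depend on the location.

## Appendix A: Proofs

We write $|\cdot|$ for the Euclidean norm and $\|v\|_{V^{-1}}^2:=\langle v,V^{-1}v\rangle$.

### A.1 Auxiliary results

**Lemma A.1.** *For every kernel, $D(\sqrt{6\xi_T/T})\le3\xi_T$. In the Matérn case, $D(r)=O(r^{-d/\nu})$.*

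*Proof.* Put $V_t:=I+\sum_{i\le t}\phi(x_i)\otimes\phi(x_i)$, where $x_t$ maximises $\|\phi(x)\|^2_{V_{t-1}^{-1}}$. Call the maximum $s_t\le1$. Then
$$\sum_{t\le T}s_t\le\sum_{t\le T}\log_2(1+s_t)=\log_2\det V_T\le3\xi_T.$$
Since $V_t$ increases, $\|\phi(x)\|^2_{V_T^{-1}}\le3\xi_T/T$ for all $x$. At most $3\xi_T$ eigenvalues of $V_T$ exceed 2. The squared distance from $\phi(x)$ to the span of their eigenvectors is at most $2\|\phi(x)\|^2_{V_T^{-1}}$. This proves the first claim.

For the second, represent $\phi(x)$ isometrically as $\omega\mapsto e^{\mathrm i\omega\cdot x}$ in $L^2$ of the spectral measure, viewed as a real Hilbert space. The spectral density is $O(|\omega|^{-2\nu-d})$. Cover the cube by $O(h^{-d})$ cells of diameter $h\le1$, and fix an integer $\mu>\nu$.

On each cell, replace $e^{\mathrm i\omega\cdot x}$ by its Taylor polynomial in $x$ of degree $\mu-1$ when $|\omega|\le1/h$, and by zero otherwise. These approximations span $O(1)$ dimensions per cell. Their squared error is at most a constant times
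$$\int\min\{1,(h|\omega|)^{2\mu}\}\,|\omega|^{-2\nu-d}\,d\omega=O(h^{2\nu}).$$
Projecting onto the image of $\mathcal H$ increases neither the dimension nor the error. Take $h\asymp r^{1/\nu}$. ∎

**Lemma A.2.** *Let $v_1,\dots,v_n$ be any vectors of the form $\phi(x)-\phi(x')$. Put $V_t:=\lambda_qI+\sum_{i<t}v_i\otimes v_i$ and $s_t:=\|v_t\|^2_{V_t^{-1}}$. Then*
$$\#\{t:s_t>2^{-8}\}\le535\,\Gamma_q+n/16.$$

*Proof.* Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\sum_tv_t\otimes v_t$. Put $D_j:=D(2^{-j})$, so that $D_0=0$. All the $v_t$ lie within $2\cdot2^{-j}$ of one subspace of dimension $D_j$. By Ky Fan's principle,
$$\sum_{i>D_j}\mu_i\le4n\,4^{-j}.$$

For $0\le j<q$, let block $j$ consist of the indices $D_j<i\le D_{j+1}$. Let block $q$ consist of all $i>D_q$. On block $j$, use
$$\log(1+\mu_i/\lambda_q)\le(q-j)\log8+8^{j-q}\mu_i/\lambda_q.$$
The determinant identity and summation by parts then give
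$$\sum_t\log(1+s_t)=\sum_i\log\Big(1+\frac{\mu_i}{\lambda_q}\Big)\le\log8\sum_{j=1}^qD_j+\frac{4n}{\lambda_q}\sum_{j=0}^q8^{j-q}4^{-j}\le\Gamma_q\log8+\frac n{8192}.$$
Each $t$ with $s_t>2^{-8}$ contributes at least $1/257$ to the left-hand side, which proves the claim. ∎

### A.2 Proof of Theorem 1

(a) Run the algorithm on the zero function. Let $E$ be the span of the features of its $T$ queries and its recommendation. If $T+1<D(r)$, then some $\phi(x)$ has a component $g$ orthogonal to $E$ with $\|g\|>r$. The function $f:=-bg/\|g\|$ vanishes at all $T+1$ points, so it produces the same run. Since $f(x)=-b\|g\|<-rb$, this contradicts the guarantee.

(b) Put $\lambda:=r^2/9$, and take a finite $\sqrt\lambda$-net of $\mathcal X$ in feature distance. For non-negative weights $\mu$ on the net, let $\Sigma:=\sum_u\mu(u)\,\phi(u)\otimes\phi(u)$ and $n:=\sum_u\mu(u)$. Choose $\mu$ to maximise $\log\det(I+\Sigma/\lambda)-n$. A maximiser exists because the first term grows logarithmically in $n$. Put $V:=\lambda I+\Sigma$.

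The first-order conditions give $\|\phi(u)\|_{V^{-1}}\le1$ on the net, with equality where $\mu(u)>0$. Hence $\|\phi(x)\|_{V^{-1}}\le2$ on $\mathcal X$, and $n=\operatorname{tr}(\Sigma V^{-1})$. So at most $2n$ eigenvalues of $\Sigma$ exceed $\lambda$. Every $\phi(x)$ is within $\sqrt{2\lambda}+\sqrt\lambda\le r$ of the span of their eigenvectors. Thus $n\ge D(r)/2\ge64$.

Let $a:=rb/3$, draw $u\sim\mu/n$, and set $f_u:=-aV^{-1}\phi(u)$. Then $\|f_u\|^2\le a^2/\lambda=b^2$ and $f_u(u)=-a$. For every $x$,
$$\mathbb E_uf_u(x)^2=\frac{a^2}n\langle\phi(x),V^{-1}\Sigma V^{-1}\phi(x)\rangle\le\frac{4a^2}n.$$

Compare two joint laws of $u$ and the run: one with objective $f_u$, and one with objective zero. The event $f_u(\hat x)\le-a/2$ has probability at least $3/4$ under the first. Under the second, the run is independent of $u$, so the event has probability at most $16/n\le1/4$.

The KL divergence of the second law from the first is at most $2Ta^2/(n\sigma_0^2)$. Pinsker's inequality now gives $T\ge n\sigma_0^2/(4a^2)\ge D(r)\sigma_0^2/(rb)^2$. ∎

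### A.3 Proof of Theorem 2

*Number of evaluations.* Consider the first $n$ evaluations of sweep $q$, and let $\bar S$ be the sorted list that they form. Call a point *late* if one of its neighbours in $\bar S$ was evaluated before it. Of any two neighbours, at least one is late. So the number $n'$ of late points is at least $\lfloor n/2\rfloor$.

List the late points in order of evaluation as $x_1,\dots,x_{n'}$. For each $x_t$, choose an earlier neighbour $u_t$, and put $v_t:=\phi(x_t)-\phi(u_t)$. The pairs $\{x_t,u_t\}$ are distinct, because each pair determines its later member.

Let $S$ be the list just before $x_t$ was evaluated. It is a sublist of $\bar S$, and it contains $u_t$ and all the pairs $\{x_i,u_i\}$ with $i<t$. Those pairs are adjacent in $\bar S$, hence also in $S$. With $V_t$ as in Lemma A.2, every $g\in\mathcal H$ therefore satisfies
$$\mathrm{TV}_S(g)+\sqrt{\lambda_q}\|g\|\ge\sum_{i<t}|\langle g,v_i\rangle|+\sqrt{\lambda_q}\|g\|\ge\langle g,V_tg\rangle^{1/2}.$$
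By the selection rule and the Cauchy–Schwarz inequality,
$$\tfrac1{16}<\rho_{S,q}(x_t,u_t)\le\|v_t\|_{V_t^{-1}}.$$
This holds for every $t$, so Lemma A.2 gives $n'\le535\,\Gamma_q+n'/16$. Hence $n\le2n'+1\le1200\,\Gamma_q$. In particular, the sweep terminates.

*Accuracy.* The algorithm does not use $b$, so we may take $b=\|f\|$. We show by induction that $p_q$ is an $\varepsilon_q$-proxy map on $\mathcal X$. This holds for $q=0$, since $\varepsilon_0\ge2b$.

Let $S$ be the list at the moment when $p_q(x)$ is assigned. The groups are processed from best to worst, so every $x'\in S$ has $f(p_{q-1}(x'))\le f(p_{q-1}(x))$. By Lemma 1,
$$\max_Sf-\min_Sf\le\max_S\Delta\le3\Delta(x)+4\varepsilon_{q-1}.$$
Now $4\varepsilon_{q-1}=8\varepsilon_q$ and $\sqrt{\lambda_q}\,b=8\varepsilon_q$. Inequality (2) gives
$$|f(x)-f(p_q(x))|\le\tfrac1{16}\big(3\Delta(x)+16\varepsilon_q\big)\le\tfrac12\Delta(x)+\varepsilon_q,$$
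which completes the induction. The proxy of a minimiser has been evaluated, and its regret is at most $\varepsilon_q$ by Lemma 1. ∎

### A.4 Proof of Theorem 3

*Upper bound.* Run Algorithm 1 for $n:=\lceil T^{d/(\nu+d)}\rceil$ evaluations, and then repeat the best point. By Corollary 1(c),
$$R_T\le2bn+O(bTn^{-\nu/d})=O(b\,T^{d/(\nu+d)}).$$

*Lower bound.* The Matérn norm is equivalent to the Sobolev norm of order $\nu+d/2$. A fixed smooth bump, rescaled to width $h\le1$, therefore has norm $O(h^{-\nu})$.

Fix a smooth bump $\psi_0$ supported in one half of the cube. Place $N\asymp h^{-d}$ bumps $\psi_1,\dots,\psi_N$ of width comparable to $h$ in the other half. All the bumps are non-negative, have maximum 1 and have disjoint supports. Define
$$f_0:=-a\psi_0,\qquad f_i:=-\varepsilon(\psi_0+2\psi_i)\quad(1\le i\le N),$$
where $a:=b/\|\psi_0\|$ and $\varepsilon:=cbh^\nu$. For a small constant $c$, all these functions have norm at most $b$.

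Under $f_0$, a query in the support of any $\psi_i$ with $i\ge1$ has regret $a$. If the expected regret under $f_0$ is below $aN/2$, then there is an $i\ge1$ whose support is never queried with probability at least $1/2$.

Outside that support, $f_i$ is a positive multiple of $f_0$, so the two functions give the same ranks. With the same internal randomness, the two runs coincide until the support is queried. Under $f_i$, every query outside it has regret at least $\varepsilon$. The worst-case expected regret is therefore at least $\min\{aN,\varepsilon T\}/2$. Take $h:=T^{-1/(\nu+d)}$. ∎

### A.5 Proof of Theorem 4

*Reduction to bounded errors.* A common shift does not change ranks, so assume $Q(\frac12)=0$. Write each noise variable as $Q$ applied to an independent uniform variable. A score of $x$ is then $f(x)+Q(\omega)$, where $\omega$ is the median of $m$ uniforms.

Put $\theta:=\min\{\frac14,\eta/\sigma\}$, with $\theta=\frac14$ if $\sigma=0$. Hoeffding's inequality gives $\mathbb P(|\omega-\frac12|>\theta)\le2e^{-2m\theta^2}\le2e^{-2\ell}$. Clipping every $\omega$ to $[\frac12-\theta,\frac12+\theta]$ thus changes the run with probability at most $4nBe^{-2\ell}\le\delta/3$.

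We analyse the clipped run. By (N1), its score errors are i.i.d. and lie in $[-\eta,\eta]$. They need not have mean zero.

We also record an identity for the coefficients in (3). Let $v:=\phi(x)-\phi(x_j)$ and $g:=v-\sum_{i<j}c_iv_i$. Since $\sum_{i<j}v_i\otimes v_i=V_j-\lambda_qI$,
$$g=\lambda_qV_j^{-1}v,\qquad\lambda_q^{-1}\|g\|^2+|c|^2=s_j(x).\tag{5}$$

The next two lemmas show that accepted proxies are accurate and that many points receive one.

**Lemma A.3.** *With probability at least $1-\delta/6$, every assignment $p(x):=x_j$ satisfies (1) with $\varepsilon=\varepsilon_q$.*

*Proof.* Fix a batch, a point $x\in A$ and an index $j$, and write $P:=P_{j,x}$. Let $\zeta_i:=y_i-f(x_i)$ be the replicate errors. Condition on the past, the sampled points, the pilot scores and the tie-breaking. Then $c$ and $s_j(x)$ are fixed, while the $\zeta_i$ are still i.i.d.

Suppose that $s_j(x)\le2^{-8}$. By (5), $|c|\le\frac1{16}$ and $\|g\|\le2^{4-q}$. The coefficients of the $\zeta_i$ in $P(\zeta)$ sum to zero and have Euclidean norm at most $2|c|\le\frac18$. Hence $P(\zeta)$ has mean zero, and Hoeffding's inequality gives
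$$\mathbb P\big(|P(\zeta)|>\eta\sqrt\ell\big)\le2e^{-32\ell}.$$
There are at most $Bn|A|$ choices of batch, point and index. With probability at least $1-\delta/6$, we therefore have $|P(\zeta)|\le\eta\sqrt\ell$ whenever $s_j(x)\le2^{-8}$.

On this event, consider an assignment $p(x)=x_j$, and put $G:=\Delta_A(x_j)$. We decompose
$$f(x)-f(x_j)=\langle f,g\rangle+P(y')+P(y-y')-P(\zeta).$$
The first term is at most $2^{4-q}b=\varepsilon_q/2$ in absolute value. The pilot scores are sorted, so
$$|P(y')|\le\tfrac1{16}(y_j'-y_1')\le\tfrac1{16}(G+2\eta).$$

For the third term, $y_i-y_i'=\int(z_i'^\tau-z_i^\tau)\,d\tau$, and hence $P(y-y')=\int\chi_{j,x}(\tau)\,d\tau$. Both scores of each of the first $j$ points lie in $[\min_Af-\eta,\,f(x_j)+3\eta]$. So $\chi_{j,x}$ vanishes outside an interval of length $G+4\eta$.

Integrate the constraint in (4) and use $|y_i-y_i'|\le2\eta$. This gives $\int\chi_{j,x}^2\le2\eta\bar W$. Since $|\chi|\le\frac1{16}+4\chi^2$,
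$$|P(y-y')|\le\tfrac1{16}(G+4\eta)+8\eta\bar W.$$

Adding the four bounds,
$$|f(x)-f(x_j)|\le\frac G8+\frac{\varepsilon_q}2+\eta\big(1+8\bar W+\sqrt\ell\big)=\frac G8+\frac{3\varepsilon_q}4.$$
Finally, $G\le\Delta_A(x)+|f(x)-f(x_j)|$. Rearranging gives $|f(x)-f(x_j)|\le\frac17\Delta_A(x)+\frac67\varepsilon_q$. ∎

**Lemma A.4.** *Conditionally on the past, each batch removes at least half of $U$ in expectation.*

*Proof.* Add to the batch a fictitious point, drawn uniformly from $U$, with its own two scores. Implement tie-breaking by i.i.d. continuous marks. The expected fraction of $U$ that remains is the probability that the extra point is not removed by the other $n$. By exchangeability, this equals the expected fraction of the $n+1$ points that are not removed by the others. We show that this fraction is at most $\frac12$ for every realisation.

Sort all $n+1$ points by pilot score, and define $v_1,\dots,v_n$ from this list. Deleting $x_{j+1}$ leaves the first $j$ points unchanged, and the test at index $j$ uses only those points and their scores. So $x_{j+1}$ is removed by the others if
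$$s_j:=s_j(x_{j+1})\le2^{-8}\qquad\text{and}\qquad W_j:=W_j(x_{j+1})\le\bar W.$$
Let $\mathcal G:=\{j\le n:s_j\le2^{-8}\}$. By Lemma A.2, at most $535\,\Gamma_q+n/16\le n/4$ indices lie outside $\mathcal G$. Write $P_j:=P_{j,x_{j+1}}$, with coefficients $c_{ji}$ and residual $g_j$ as in (5).

*Step 1: a Bessel inequality.* Let $\mathbf e_i$ be the standard basis of $\mathbb R^n$. In $\mathcal H\oplus\mathbb R^n$, put
$$\tilde v_i:=(\lambda_q^{-1/2}v_i,\ \mathbf e_i),\qquad h_j:=\tilde v_j-\sum_{i<j}c_{ji}\tilde v_i=\Big(\lambda_q^{-1/2}g_j,\ \mathbf e_j-\sum_{i<j}c_{ji}\mathbf e_i\Big).$$
By (5), $\|h_j\|^2=1+s_j$, and for $i<j$,
$$\langle h_j,\tilde v_i\rangle=\langle V_j^{-1}v_j,v_i\rangle-c_{ji}=0.$$
The $h_j$ are therefore mutually orthogonal.

For $a\in\mathbb R^{n+1}$, let $a'_i:=a_{i+1}-a_i$, so that $|a'|\le2|a|$. Then $\langle h_j,(0,a')\rangle=a_j'-P_j(a)$. Bessel's inequality gives $\sum_{j\in\mathcal G}(a_j'-P_j(a))^2\le(1+2^{-8})|a'|^2$. By the triangle inequality,
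$$\sum_{j\in\mathcal G}P_j(a)^2\le\big(1+\sqrt{1+2^{-8}}\big)^2|a'|^2\le17|a|^2.\tag{6}$$
This holds for every vector $a$, including vectors that depend on the noise.

*Step 2: all thresholds at once.* The two labels of point $i$ differ exactly when $\tau$ lies in
$$I_i:=\big[\min(y_i,y_i'),\ \max(y_i,y_i')\big).$$
The $2n+2$ scores determine at most $2n+1$ consecutive bounded half-open intervals. Build a dyadic tree with at most $L$ levels on these intervals. Each $\tau$ lies in at most $L$ nodes, and each $I_i$ is a disjoint union of at most $2L$ nodes. Fix such a decomposition for each $i$.

For a node $J$, set $a_i^J:=\operatorname{sign}(y_i-y_i')$ if $J$ occurs in the decomposition of $I_i$, and $a_i^J:=0$ otherwise. Then
$$z'^\tau-z^\tau=\sum_{J\ni\tau}a^J,\qquad\sum_J|a^J|^2\le2L(n+1).$$
By the Cauchy–Schwarz inequality,
$$\chi_{j,x_{j+1}}(\tau)^2\le L\sum_{J\ni\tau}P_j(a^J)^2.$$

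The functional $P_j$ uses only the first $j$ coordinates. So if $P_j(a^J)\ne0$, then $J\subset I_i$ for some $i\le j$. Starting from $w=0$, add $L\,P_j(a^J)^2$ to $w_i$ for one such $i$, and do this for every such node. The result is feasible in (4), so $W_j\le L\sum_JP_j(a^J)^2$. By (6),
$$\sum_{j\in\mathcal G}W_j\le17L\sum_J|a^J|^2\le34L^2(n+1).$$
Thus at most $(n+1)/8$ indices in $\mathcal G$ have $W_j>\bar W$.

Counting also $x_1$, at most $1+n/4+(n+1)/8\le(n+1)/2$ points are not removed. ∎

*Completing the proof.* By Lemma A.4 and Markov's inequality, $U$ is non-empty after $B$ batches with probability at most $|A|2^{-B}\le\delta/2$. Together with Lemma A.3 and the clipping step, this shows that $p$ is an $\varepsilon_q$-proxy map with probability at least $1-\delta$.

The proxy of a minimiser over $A$ has a pilot score. Hence $\Delta_A(\hat x)\le\varepsilon_q+2\eta\le\frac32\varepsilon_q$. For $A=\mathcal X_q$, discretisation adds at most $2^{-q}b\le\varepsilon_q/2$. The evaluation count follows from the parameter choices and $D(2^{-q})\le|\mathcal X_q|$. ∎

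### A.6 Proof of Theorem 5

Let $x^\circ$ minimise $f$ on $\mathcal X_q$. By Theorem 4, all calls to Algorithm 2 succeed with probability at least $1-\delta/2$.

*Elimination.* Consider step 2 in a phase $i<q$. The choice of $i_0$ ensures that $\theta\le\frac16$. Write the noise again as $Q$ applied to uniforms.

The Dvoretzky–Kiefer–Wolfowitz inequality [15] states that the empirical distribution function of $m'$ samples has uniform error above $t$ with probability at most $2e^{-2m't^2}$. Apply it with $t=\theta/2$. With probability at least $1-\delta/2$, in every phase and at every proxy, the empirical $(\frac12\pm\theta)$-quantiles of the uniforms are within $\theta/2$ of $\frac12\pm\theta$.

These quantiles lie in $[\frac14,\frac34]$, and each upper one exceeds each lower one by an amount in $[\theta,3\theta]$. By (N1) and (N2), for all $u,u'\in p(A)$,
$$\varepsilon_i\le\big(y^+(u')-y^-(u)\big)-\big(f(u')-f(u)\big)\le3\kappa\varepsilon_i.\tag{7}$$

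Suppose that $x^\circ\in A$. Then $\Delta_A(p(x^\circ))\le\varepsilon_i$, so the left inequality in (7), with $u=p(x^\circ)$, shows that $x^\circ$ is kept. If $x$ is kept, the right inequality with $u=p(x)$ and $u'=p(x^\circ)$ gives $\Delta_A(p(x))\le(1+3\kappa)\varepsilon_i$. Lemma 1 then gives $\Delta_A(x)\le10\kappa\varepsilon_i$.

By induction, $x^\circ$ is never discarded, and every query in a phase $i>i_0$ has regret at most
$$10\kappa\varepsilon_{i-1}+2^{-q}b\le21\kappa\varepsilon_i.$$

*Summing over phases.* Apart from the final repetitions of $\hat x$, phase $i$ makes $\tilde O(\Gamma_q(1+\sigma^2/\varepsilon_i^2))$ evaluations. If $i_0>1$, then $\sigma/\varepsilon_{i_0}<12\kappa$, so the first phase contributes $\tilde O(\Gamma_q\kappa^2b)$. If $i_0=1$, then $2b\le\varepsilon_1$, so the bound $21\kappa\varepsilon_i$ holds in the first phase too. The phases to which this bound applies contribute
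$$\tilde O\Big(\Gamma_q\sum_{i=1}^q\kappa\varepsilon_i\big(1+\sigma^2/\varepsilon_i^2\big)\Big)=\tilde O\Big(\Gamma_q\big(\kappa b+\kappa\sigma^2/\varepsilon_q\big)\Big).$$
Each repetition of $\hat x$ costs at most $2\varepsilon_q$. This proves the first claim.

*Choice of $q$.* If $T<24\xi_T$, the trivial bound $2bT$ is already $O(\sqrt{T\xi_T})$. Otherwise, take the largest $q\ge1$ with $2^{-q}\ge\sqrt{6\xi_T/T}$. Since $\xi_T\ge\xi_1>0$, we have $q=O(\log T)$. Moreover, $\varepsilon_q\asymp b\sqrt{\xi_T/T}$, and $\Gamma_q\le1+3q\xi_T$ by Lemma A.1. Substituting gives $R_T=\tilde O(\sqrt{T\xi_T})$. There are at most $q$ phases, and each uses $O(\log(T/\delta))$ batches. ∎
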